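# Testing Independence of Sources with Memory: Optimal Detection Times and Connection with the Mutual Information Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how quickly the independence of two stationary sources can be detected from one trajectory. Suppose the sources are independent, with strong mixing coefficients bounded by $a(n)$ and $b(n)$. These bounds may decay polynomially, more slowly, or not at all. For any prescribed $\omega_n\to\infty$, we construct a test whose probability of a false alarm at or after time $n$ is eventually at most $\omega_n\,a(n)b(n)/n$. The test does not know $a$ or $b$. It almost surely detects every stationary ergodic pair with positive mutual information rate, with no mixing assumption on that pair. The bound cannot be improved: an oracle that knows the alternative still has false alarms of order $a(n)b(n)/n$, and a universal test must pay a divergent factor. A variant attains the optimal polynomial orders of both detection times simultaneously. The proofs rest on a bound for the empirical information at wrong lags and on a product inequality for strong mixing coefficients.

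## I. Introduction

Deciding whether two signals are independent is a basic task in statistics and signal processing. For i.i.d. samples, Gretton and Györfi [2] gave distribution-free tests that make finitely many errors almost surely. Gonzalez, Silva, Videla and Orchard [1] asked when the last error occurs. They approximated an oracle test by the empirical log-likelihood statistic of a data-driven partition, and stated a tail bound of order $e^{-n^{1/3}}$ for the last false alarm. They studied the trade-off between the last false alarm and the last miss by simulation, and proposed adaptivity to classes of models as future work.

Most signals have memory, which can make independent series look dependent [3]. Existing approaches include prewhitening [4] and kernel tests with asymptotic guarantees under weak dependence [5], [6]. Harris [7] proved that ranking a statistic among its time shifts gives a valid finite-sample test under stationarity alone; see also Yuan and Shou [8].

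On the negative side, Ryabko [9] showed that no fixed-level test is consistent against all dependent ergodic pairs, and Yao [10] ruled out even pointwise consistency on the ergodic class. Yao and Zhou [11] study a spectral boundary for learnability, with error bounds and obstructions to exponential rates on subclasses. To our knowledge, the optimal false-alarm rate has not been determined, either under stationarity alone or under polynomial mixing.

We determine this rate. If the strong mixing coefficients of the two sources are bounded by $a$ and $b$, then a tail bound $\delta_n$ for the last false alarm is attainable by a universal test if and only if
$$\frac{n\,\delta_n}{a(n)\,b(n)}\longrightarrow\infty. \tag{1}$$
Here *universal* means strongly consistent against every ergodic pair with positive mutual information rate. This class contains every dependent ergodic pair with at least one strongly mixing component.

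Thus the two memories multiply, and stationarity contributes a further factor $1/n$ even when neither source mixes. By comparison, conditioning on one source and applying a deviation inequality [12] to the other gives the order $\min\{a(n),b(n)\}$. The rate in (1) is attained without knowing $a$ or $b$, and without assuming any speed of convergence under the alternative.

The test applies the shift principle of [7] to the statistic of [1], on three separate windows. Maximizing empirical information over lags also appears in universal delay estimation [13]. The analysis has two new ingredients.

The first is that, for any ergodic source, only a bounded number of lags can carry appreciably more empirical information than the source's excess block entropy. The second is an inequality showing that three windows yield the three factors $1/n$, $a(n)$ and $b(n)$. It uses Grothendieck's theorem. That theorem underlies the Hilbert-space covariance inequality for one mixing sequence [14], and the tensorization idea we use is known from direct product theorems in complexity theory [15], [16].

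### A. Organization of the Paper

Section II sets up the problem and Section III defines the test. Section IV analyzes it under the two hypotheses. Section V contains the main results: achievability (Theorem 1), the converse (Theorem 2), and the joint optimality of the two detection times (Theorem 3). Section VI discusses computation and Section VII concludes. The proofs are in the Appendices.

## II. Preliminaries

Let $Z_t=(X_t,Y_t)\in\mathbb R^p\times\mathbb R^q$, $t\in\mathbb Z$, be strictly stationary. The hypothesis $\mathcal H_0$ states that the processes $X$ and $Y$ are independent. No densities or moments are assumed, and information is measured in nats.

A *scheme* is a sequence of measurable rules $\phi_n(Z_1^n)\in\{0,1\}$, where $1$ declares dependence. Following [1], its detection times are
$$\mathcal T_0=\sup\{n:\phi_n=1\},\qquad \mathcal T_1=\sup\{n:\phi_n=0\},$$
with $\sup\emptyset=0$. Strong consistency means that $\mathcal T_0<\infty$ a.s. under $\mathcal H_0$ and $\mathcal T_1<\infty$ a.s. under the alternative. The sampling complexities are $M_i(\epsilon)=\min\{n:\mathbb P(\mathcal T_i\le n)\ge1-\epsilon\}$.

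### A. Memory

For $k\ge1$, the strong mixing coefficient of $X$ is
$$\alpha_X(k)=\sup\big\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|:\ E\in\sigma(X_t,t\le0),\ F\in\sigma(X_t,t\ge k)\big\}.$$
It is at most $1/4$, and $X$ is *strongly mixing* if $\alpha_X(k)\to0$. If $f$ and $g$ are measurable with respect to these two $\sigma$-fields and bounded by $1$, then [12]
$$|\mathrm{Cov}(f,g)|\le4\alpha_X(k). \tag{2}$$

**Definition 1.** A *profile* is a nonincreasing sequence $a(k)\in(0,1]$ such that $k^\gamma a(k)$ is nondecreasing for some $\gamma\ge0$. For profiles $a,b$, the class $\mathcal P_0(a,b)$ consists of the independent stationary pairs with $\alpha_X\le a$ and $\alpha_Y\le b$.

Examples of profiles are $k^{-\gamma}$, $1/\ln(ek)$ and the constant $1$. The class $\mathcal P_0(1,1)$ contains all independent stationary pairs, ergodic or not. Every profile satisfies
$$a(k)\le(n/k)^\gamma a(n),\qquad 1\le k\le n. \tag{3}$$

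### B. The Mutual Information Rate

On each of $\mathbb R^p$ and $\mathbb R^q$, fix nested finite partitions, indexed by $r\ge1$, that generate the Borel sets. Write $[x]_r$ for the cell containing $x$. The mutual information rate is [17]
$$\bar I=\sup_r\lim_{\ell\to\infty}\frac1\ell\, I\big([X_1]_r,\dots,[X_\ell]_r\,;\,[Y_1]_r,\dots,[Y_\ell]_r\big).$$

**Definition 2.** $\mathcal P_1$ is the class of stationary ergodic pairs with $\bar I>0$.

The following consequence of Pinsker's formula is classical. Appendix VI includes a proof.

**Proposition 1.** *A dependent stationary ergodic pair belongs to $\mathcal P_1$ if $X$ or $Y$ is strongly mixing.*

## III. The Empirical Log-Likelihood Statistic Across Lags

The test has three integer parameters: a window length $m$, a number of windows $s\ge3$, and a complexity level $J$ with $1\le J\le m$. It uses at most $6sm$ samples.

**1)** A *representation* $\pi=(r,\ell)$ maps the data to
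$$U_t=([X_t]_r,\dots,[X_{t+\ell-1}]_r),\qquad V_t=([Y_t]_r,\dots,[Y_{t+\ell-1}]_r).$$
Let $\Pi_J$ contain the representations with $r,\ell\le J$ for which the alphabets of $U_t$ and $V_t$ each have at most $J$ elements. Then $|\Pi_J|\le J^2$, and every representation lies in $\Pi_J$ for large $J$.

**2)** For $1\le i\le s$, let $W_i=\{(6i-5)m+1,\dots,(6i-4)m\}$. For a lag $k$, let $\hat P$ be the empirical law of $(U_t,V_{t+k})_{t\in W_i}$, and let $\hat Q$ be the product of its marginals. Put
$$\hat\imath_\pi(W_i,k)=D(\hat P\,\|\,\hat Q).$$

**3)** Window $i$ *fires* if some $\pi\in\Pi_J$ satisfies
$$\hat\imath_\pi(W_i,0)\ge\frac1J\quad\text{and}\quad\#\big\{k:\ |k|<m,\ \hat\imath_\pi(W_i,k)\ge\hat\imath_\pi(W_i,0)\big\}\le J. \tag{4}$$
Write $K_i(x,y)\in\{0,1\}$ for the indicator of firing on the trajectories $x,y$.

**4)** Declare dependence, $\psi_{m,s,J}=1$, if at least three windows fire.

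To obtain a scheme, choose $s_N$ and $J_N$ for each power of two $N$. For $N\le n<2N$, set
$$\phi_n=\psi_{m,s_N,J_N},\qquad m=\lfloor N/(6s_N)\rfloor, \tag{5}$$
with $\phi_n=0$ if $m<J_N$.

## IV. Analysis of the Test

### A. Connection with the Mutual Information Rate

An ergodic source can be nearly periodic for arbitrarily long times, so many lags can show spurious information. The next lemma limits how much.

**Lemma 1.** *Let $X$ be stationary and ergodic. Fix $\pi=(r,\ell)$, and let $h$ be the entropy rate of $A_t=[X_t]_r$. For each $\epsilon>0$ there is a finite $R=R(\pi,\epsilon)$ with the following property. For each fixed $i$, almost surely, for all large $m$ and simultaneously for every trajectory $y$,*
$$\#\big\{k:\ |k|<m,\ \hat\imath_\pi(W_i,k)>H(A_1^\ell)-\ell h+\epsilon\big\}\le R .$$

The excess entropy $H(A_1^\ell)-\ell h$ is $o(\ell)$. When $\bar I>0$, the information at lag zero grows linearly in $\ell$ for some $r$. Comparing the two gives the power of the test.

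**Lemma 2.** *For each $P\in\mathcal P_1$ there is $J_0$ such that, for each fixed $i$, almost surely for all large $m$, window $i$ fires for every $J_0\le J\le m$.*

Both lemmas are proved in Appendix I.

### B. A Product Inequality for False Alarms

Define the one-sided firing probabilities
$$\rho_X=\sup_y\mathbb P\big(K_i(X,y)=1\big),\qquad\rho_Y=\sup_x\mathbb P\big(K_i(x,Y)=1\big),$$
where the suprema are over deterministic trajectories. By stationarity, they do not depend on $i$.

**Lemma 3.** *For all independent stationary $X$ and $Y$,*
$$\mathbb P(\psi_{m,s,J}=1)\le\binom s3\,\frac{2J^3}{m}\,\big(8\alpha_X(m)+\rho_X\big)\big(8\alpha_Y(m)+\rho_Y\big).$$

The proof is in Appendix II. Each factor in parentheses involves only one source. It is controlled by a blocking estimate of a standard kind [12], proved in Appendix III.

**Lemma 4.** *If $\alpha_X\le a$ for a profile $a$, then $\rho_X\le CJ^Ca(m)$, where $C$ depends only on $a$. If $X$ is i.i.d., then $\rho_X\le2J^4e^{-m/J^{14}}$. The same bounds hold for $Y$.*

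## V. Main Finite-Length Results

Given $\omega_n\ge1$ with $\omega_n\to\infty$, choose
$$s_N=3,\qquad J_1=1,\qquad J_{2N}=\min\Big\{J_N+1,\ 1+\big\lfloor\ln\inf_{n\ge2N}\omega_n\big\rfloor\Big\}. \tag{6}$$

**Theorem 1.** *The scheme (5)–(6) has the following properties.*

*i) For every $P\in\mathcal P_1$, $\mathcal T_1<\infty$ almost surely.*

*ii) For all profiles $a,b$ and all $n\ge n_0(a,b,\omega)$,*
$$\sup_{\mathcal P_0(a,b)}\mathbb P(\mathcal T_0\ge n)\le\omega_n\,\frac{a(n)b(n)}{n}.$$
*Moreover, $\mathcal T_0<\infty$ almost surely for every independent stationary pair.*

*iii) Under $\mathcal H_0$, if one source is i.i.d., then $\mathbb P(\mathcal T_0\ge n)\le e^{-n/\omega_n}$ for all $n\ge n_0(\omega)$.*

The proof is in Appendix IV. For the converse, let $P^{(k)}$ denote the law of $(X_t,Y_{t+k})_{t\in\mathbb Z}$ under $P$.

**Theorem 2.** *Let $a,b$ be profiles, $(\phi_n)$ any scheme, and $P$ any stationary law. Put $\Gamma_n=\sum_{k=0}^nP^{(k)}(\phi_n=1)$.*

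*i) For every $n$,*
$$\sup_{\mathcal P_0(a,b)}\mathbb P(\phi_n=1)\ge\Gamma_n\,\frac{a(3n)b(3n)}{576\,n}.$$

*ii) If $P^{(k)}(\phi_n=1)\to1$ for each $k\ge0$, then $\Gamma_n\to\infty$. In that case there is a single strongly mixing pair in $\mathcal P_0(a,b)$ with*
$$\limsup_{n\to\infty}\frac{n\,\mathbb P(\phi_n=1)}{a(n)b(n)}=\infty.$$

The proof is in Appendix V. The two theorems combine into an exact characterization.

**Corollary 1.** *Let $a,b$ be profiles and $\delta_n>0$. There is a scheme that is strongly consistent against $\mathcal P_1$ and satisfies $\sup_{\mathcal P_0(a,b)}\mathbb P(\mathcal T_0\ge n)\le\delta_n$ for all large $n$ if and only if (1) holds.*

*Proof.* If (1) holds, apply Theorem 1 with $\omega_n=\max\{1,n\delta_n/(a(n)b(n))\}$. Conversely, let $P$ be a dependent i.i.d. pair. Every $P^{(k)}$ lies in $\mathcal P_1$ by Proposition 1, so $\Gamma_n\to\infty$. Now use Theorem 2 i), inequality (3), and $\{\phi_n=1\}\subset\{\mathcal T_0\ge n\}$. ∎

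### A. Remarks about Theorems 1 and 2

**1: The oracle.** Consider a test designed for one known $P\in\mathcal P_1$, with power bounded away from zero. By Theorem 2 i), its worst-case false-alarm probability is at least a constant times $a(n)b(n)/n$. Lemmas 2–4 attain this order with $s=3$ and the constant level $J=J_0$. The price of not knowing the alternative is therefore a factor that must diverge, but may do so arbitrarily slowly.

**2: Fixed thresholds lose a factor $n$.** Suppose a rule declares dependence on the alternating sample $x=y=0101\cdots$. For large $n$, this is true of a vanishing threshold on the empirical information of a partition separating $0$ from $1$. Appendix V shows that any such rule has worst-case false-alarm probability at least $a(3n)b(3n)/576$.

**3: Positive information is what gives a rate.** It cannot be replaced by dependence together with weak mixing, as the next result shows. The proof is in Appendix VI.

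**Proposition 2.** *For every $\delta_n\to0$ there is a dependent weakly mixing binary pair $P$ with the following property. Every scheme with $\sup_{\mathcal P_0(1,1)}\mathbb P(\phi_n=1)\le\delta_n$ for all large $n$ has $\liminf_nP(\phi_n=1)=0$.*

### B. The Trade-Off Between the Two Detection Times

Using more windows also controls misses, at a logarithmic cost.

**Theorem 3.** *Take $s_N=3+\lceil\ln^2N\rceil$ and $J_N=1+\log_2N$ in (5). This scheme is strongly consistent against $\mathcal P_1$ and satisfies, for $n\ge3$:*

*i) $\sup_{\mathcal P_0(a,b)}\mathbb P(\mathcal T_0\ge n)\le C(\ln n)^Ca(n)b(n)/n$ for all profiles $a,b$, with $C=C(a,b)$;*

*ii) $P(\mathcal T_1\ge n)\le C(\ln n)^Cn^{-\gamma}$ for every dependent stationary pair with $\alpha_Z(k)=O(k^{-\gamma})$, $\gamma>0$, with $C=C(P,\gamma)$.*

*Conversely, for each $\gamma>0$ there is a dependent pair with $\alpha_Z(k)\le k^{-\gamma}$ under which every scheme consistent on $\mathcal H_0$ has $\liminf_nn^\gamma P(\mathcal T_1\ge n)>0$.*

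The proof is in Appendices IV and V. For $a(k)=k^{-\gamma_X}$ and $b(k)=k^{-\gamma_Y}$, the optimal sampling complexities at the least favorable laws are therefore
$$M_0(\epsilon)=\epsilon^{-1/(1+\gamma_X+\gamma_Y)+o(1)},\qquad M_1(\epsilon)=\epsilon^{-1/\gamma+o(1)}.$$
One scheme attains both exponents for all values of $\gamma_X,\gamma_Y,\gamma$. At the level of exponents there is no trade-off.

### C. Detecting Independence with an Information Estimator

A central property in [1] is that the information estimate eventually equals zero under independence. The next result gives the optimal form of this property for sources with memory.

**Corollary 2.** *Let both alphabets be finite, each with at least two letters. For every $\omega_n\to\infty$ there is an estimator $\hat I_n$ that converges a.s. to $\bar I$ for every stationary ergodic pair and satisfies, for all profiles $a,b$ and all large $n$,*
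$$\sup_{\mathcal P_0(a,b)}\mathbb P\big(\hat I_k\ne0\text{ for some }k\ge n\big)\le\omega_n\frac{a(n)b(n)}{n}.$$
*No consistent estimator satisfies this bound with bounded $\omega_n$.*

*Proof.* Entropy rates of finite-alphabet ergodic processes have strongly consistent estimators [19]. Hence so does $\bar I=h(X)+h(Y)-h(X,Y)$. Multiply such an estimator by the rule $\phi_n$ of Theorem 1.

For the converse, apply Theorem 2 to the rule $\mathbf 1\{\hat I_n>\frac12\ln2\}$. Take $X$ i.i.d. uniform on two letters and $Y$ a relabeled copy, so that every delay has $\bar I=\ln2$. The null laws built in Appendix V can be taken on the given alphabets. ∎

## VI. Implementation

For one window, one representation and one pair of cells, the counts at all lags form a cross-correlation of two binary sequences. The fast Fourier transform computes it in $O(m\log m)$ operations. Given the quantized data, $\phi_N$ therefore costs $O(J_N^4N\log N)$ arithmetic operations. The rule is recomputed only when the sample size doubles.

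## VII. Summary and Final Discussion

For two sources with memory profiles $a$ and $b$, the false-alarm rate of independence testing is $a(n)b(n)/n$, up to a divergent factor that is necessary and can be arbitrarily slow. A single test attains it for all profiles while detecting every ergodic pair with positive information rate.

### A. Limitations and Future Work

The constants are not optimized, and no empirical claims are made. Power begins only once $J_N$ exceeds a level that depends on the alternative, so a slower $\omega_n$ delays detection. Lemma 3 holds for arbitrary mixing coefficients, but we have not determined the sharp rate under geometric mixing. We also do not know whether the logarithms in Theorem 3 can be replaced by arbitrarily slow factors.

## Appendix I: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $W=W_i$, let $\mathcal A$ be the alphabet of $A_t$, and put $g_t(e)=\mathbb P(A_t=e\mid A_u,u<t)$. For $0\le j<\ell$, $w\in\mathcal A^j$ and $e\in\mathcal A$, define
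$$\xi_t^{w,e}=\mathbf 1\{A_t^{t+j-1}=w\}\big(\mathbf 1\{A_{t+j}=e\}-g_{t+j}(e)\big).$$

*Step 1: few lags correlate with an innovation.* Fix $(w,e)$ and $\tau>0$, and write $\xi_t=\xi_t^{w,e}$. For each $k\ge1$, the products $\xi_t\xi_{t-k}$ are martingale differences for the filtration $\sigma(A_u,u\le t+j)$, and they are bounded by $1$. By Azuma's inequality,
$$\max_{k\ge1}\Big|\sum_{t:\ t,\,t-k\in W}\xi_t\xi_{t-k}\Big|\le\frac{\tau^2m}{6} \tag{7}$$
fails with probability at most $2me^{-\tau^4m/72}$. By the Borel–Cantelli lemma, (7) holds a.s. for all large $m$.

Assume (7). For any $c\in[-1,1]^{\mathbb Z}$, let $D$ be the set of lags $|k|<m$ with $|\sum_{t\in W}\xi_tc_{t+k}|>\tau m$. Consider the vectors $\xi^{(k)}=(\xi_{u-k}\mathbf 1\{u-k\in W\})_u$. They are supported on a common interval of length $3m$. Their squared norms are at most $m$, and their pairwise inner products are at most $\tau^2m/6$ in absolute value. With suitable signs, Cauchy–Schwarz gives
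$$|D|\tau m\le\Big\langle c,\sum_{k\in D}\pm\xi^{(k)}\Big\rangle\le\sqrt{3m}\,\sqrt{|D|m+|D|^2\tau^2m/6}.$$
Hence $|D|\le6/\tau^2$.

Apply this with $c_t=\mathbf 1\{V_t=v\}$, and let $N_\pi$ be the number of triples $(w,e,v)$. For every $y$, all but at most $R=6N_\pi/\tau^2$ lags satisfy
$$\Big|\frac1m\sum_{t\in W}\xi_t^{w,e}\,\mathbf 1\{V_{t+k}=v\}\Big|\le\tau\quad\text{for all }w,e,v. \tag{8}$$

*Step 2: such lags carry little information.* Fix a lag satisfying (8). Let $\hat f(e\mid w,v)$ be the empirical conditional law of $A_{t+j}$ given $(A_t^{t+j-1},V_{t+k})$, over $t\in W$. For unobserved $(w,v)$, choose it arbitrarily. For $\theta\in(0,1)$, put $f=(1-\theta)\hat f+\theta/|\mathcal A|$ and $\mathcal L=-\ln f$. Then $0\le\mathcal L\le\ln(|\mathcal A|/\theta)$ and $-\ln\hat f\ge\mathcal L+\ln(1-\theta)$. By the chain rule, the empirical conditional entropy satisfies
$$\hat H(U\mid V)\ge\ell\ln(1-\theta)+\sum_{j=0}^{\ell-1}\frac1m\sum_{t\in W}\mathcal L\big(A_{t+j}\mid A_t^{t+j-1},V_{t+k}\big).$$
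Each summand equals
$$\sum_eg_{t+j}(e)\,\mathcal L\big(e\mid A_t^{t+j-1},V_{t+k}\big)+\sum_{w\in\mathcal A^j}\sum_{e,v}\mathcal L(e\mid w,v)\,\xi_t^{w,e}\,\mathbf 1\{V_{t+k}=v\}.$$
The first term is a cross-entropy, so it is at least $H(g_{t+j})$. Using (8) for the second term,
$$\hat\imath_\pi(W,k)\le\hat H(U)-\sum_{j=0}^{\ell-1}\frac1m\sum_{t\in W}H(g_{t+j})-\ell\ln(1-\theta)+N_\pi\tau\ln\frac{|\mathcal A|}\theta .$$
The right side depends on neither $k$ nor $y$. A sum over $W_i$ is a difference of two ergodic sums whose lengths are fixed multiples of $m$. By the ergodic theorem, the first two terms therefore converge a.s. to $H(A_1^\ell)-\ell h$. Choose $\theta$, and then $\tau$, so that the last two terms total at most $\epsilon/2$. ∎

**Proof of Lemma 2.** Choose $r$ such that $A_t=[X_t]_r$ and $B_t=[Y_t]_r$ have positive information rate. Since $0\le H(A_1^\ell)-\ell h=o(\ell)$, there are $\ell$ and $\epsilon>0$ with
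$$I(A_1^\ell;B_1^\ell)>H(A_1^\ell)-\ell h+2\epsilon.$$
For $\pi=(r,\ell)$, the ergodic theorem gives $\hat\imath_\pi(W_i,0)\to I(A_1^\ell;B_1^\ell)$ a.s. So this statistic eventually exceeds $\epsilon$, and by Lemma 1 at most $R$ lags reach its value. Thus (4) holds whenever $\pi\in\Pi_J$ and $J\ge\max\{R,1/\epsilon\}$. ∎

## Appendix II: Proof of Lemma 3

Write $M=J^3$, $\alpha_X=\alpha_X(m)$ and $\alpha_Y=\alpha_Y(m)$. Let $(S^ky)_t=y_{t+k}$, and put $K_i^{(k)}(x,y)=K_i(x,S^ky)$ for $0\le k<m$. All these functions depend only on the values $[x_t]_J,[y_t]_J$ with
$$t\in\Lambda_i=\{(6i-6)m+1,\dots,(6i-1)m\}.$$
Distinct segments $\Lambda_i$ are more than $m$ apart.

*Step 1: few shifts fire.* This is the counting argument of [7]. Fix $x,y,\pi$, and let $D$ be the set of $k\in\{0,\dots,m-1\}$ for which $\pi$ satisfies (4) on $(x,S^ky)$. If $D$ is nonempty, choose $k\in D$ minimizing $\hat\imath_\pi(W_i,k)$. Every member of $D$ is within distance less than $m$ of $k$ and has at least as large a statistic, so $|D|\le J$. Summing over $\pi$,
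$$\sum_{k=0}^{m-1}K_i^{(k)}(x,y)\le M\quad\text{for all }x,y. \tag{9}$$

*Step 2: mixing coefficients multiply.* We use the factorization form of Grothendieck's theorem [18, Section 2], together with the bound $K_G<2$ on the real constant. It states the following. If a real matrix $\Delta$ satisfies $|f^{\mathsf T}\Delta g|\le c$ whenever $\|f\|_\infty,\|g\|_\infty\le1$, then
$$\Delta=\mathrm{diag}(\lambda)^{1/2}\,R\,\mathrm{diag}(\lambda')^{1/2}$$
for some probability vectors $\lambda,\lambda'$ and some matrix $R$ of spectral norm at most $2c$.

Let $\mu$ be the joint law of finite-valued functions $X_-,X_+$ of a past and a future of $X$ that are at least $m$ apart. Let $\mu^*$ be the product of their marginals, and put $\Delta_X=\mu-\mu^*$. Define $\nu,\nu^*,\Delta_Y$ in the same way for $Y$. By (2), the matrices $\Delta_X$ and $\Delta_Y$ factor with $\|R_X\|\le8\alpha_X$ and $\|R_Y\|\le8\alpha_Y$.

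Suppose $F_k(x_-,y_-)$ and $G_k(x_+,y_+)$ satisfy $\sum_kF_k^2\le M$ and $\sum_kG_k^2\le M$ pointwise. For a signed measure $\sigma$, write $\langle\sigma\rangle=\sum_k\int F_kG_k\,d\sigma$. Tensoring the two factorizations and using $\|R_X\otimes R_Y\|=\|R_X\|\|R_Y\|$ gives
$$|\langle\Delta_X\otimes\Delta_Y\rangle|\le64\alpha_X\alpha_Y\sum_k\|F_k\|_{L^2(\lambda_X\otimes\lambda_Y)}\|G_k\|_{L^2(\lambda'_X\otimes\lambda'_Y)}\le64M\alpha_X\alpha_Y, \tag{10}$$
where the last step is Cauchy–Schwarz in $k$. Using one factorization, with the other source held fixed, gives in the same way
$$|\langle\Delta_X\otimes\nu\rangle|\le8M\alpha_X,\qquad|\langle\mu\otimes\Delta_Y\rangle|\le8M\alpha_Y. \tag{11}$$

*Step 3: three windows.* Fix $i_1<i_2<i_3$. Under $\mathcal H_0$, the pair $(X,S^kY)$ has the law of $(X,Y)$. Therefore
$$\Sigma_j:=\sum_{k=0}^{m-1}\mathbb E\big[K_{i_1}^{(k)}\cdots K_{i_j}^{(k)}\big]=m\,\mathbb P(\text{windows }i_1,\dots,i_j\text{ fire}).$$
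By (9), $\Sigma_1\le M$.

For $j=2,3$, take $F_k=K_{i_1}^{(k)}\cdots K_{i_{j-1}}^{(k)}$ and $G_k=K_{i_j}^{(k)}$. The future consists of the quantized data on $\Lambda_{i_j}$, and the past of the quantized data on the earlier segments. By (9), Step 2 applies, and $\Sigma_j=\langle\mu\otimes\nu\rangle$.

Under $\mu^*\otimes\nu$, the variable $X_+$ is independent of all the others. Integrating it first bounds $G_k$ by $\rho_X$. The same argument applies to $Y_+$, since $S^kY$ has the law of $Y$. Thus
$$\langle\mu^*\otimes\nu\rangle\le\rho_X\Sigma_{j-1},\qquad\langle\mu\otimes\nu^*\rangle\le\rho_Y\Sigma_{j-1}. \tag{12}$$

Put $u_X=8\alpha_X+\rho_X$ and $u_Y=8\alpha_Y+\rho_Y$. For $j=2$, (11) and (12) give both $\Sigma_2\le Mu_X$ and $\Sigma_2\le Mu_Y$. For $j=3$, use
$$\mu\otimes\nu=\Delta_X\otimes\Delta_Y+\mu^*\otimes\nu+\mu\otimes\nu^*-\mu^*\otimes\nu^*.$$
Since $\langle\mu^*\otimes\nu^*\rangle\ge0$, (10) and (12) give
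$$\Sigma_3\le M\big(64\alpha_X\alpha_Y+\rho_Xu_Y+\rho_Yu_X\big)=M(u_Xu_Y+\rho_X\rho_Y)\le2Mu_Xu_Y.$$
Divide by $m$ and sum over the triples of windows. ∎

## Appendix III: Proof of Lemma 4

Fix $y$ and put $\epsilon=J^{-6}$. We use only the first condition in (4), which is symmetric in the two sources.

For $u,v\in[0,1]$ with $|u-v|\le1/2$, we have $|u\ln u-v\ln v|\le-|u-v|\ln|u-v|\le\sqrt{|u-v|}$ [22, proof of Theorem 17.3.3]. Each entry of $\hat P-\hat Q$ is a covariance of indicators, so its absolute value is at most $1/4$. Hence
$$\hat\imath_\pi(W_i,0)=H(\hat Q)-H(\hat P)\le J^2\max_{u,v}|\hat P(u,v)-\hat Q(u,v)|^{1/2}.$$
Firing therefore implies $|\sum_{t\in W_i}\zeta_t|\ge\epsilon m$ for one of at most $J^4$ triples $(\pi,u,v)$, where
$$\zeta_t=\big(\mathbf 1\{U_t=u\}-\mathbb P(U_0=u)\big)\big(\mathbf 1\{V_t=v\}-\hat P(V=v)\big).$$
The second factor is deterministic. So $\zeta_t$ is centered, bounded by $1$, and a function of $X_t,\dots,X_{t+J-1}$.

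If $X$ is i.i.d., the sum depends on at most $2m$ independent variables, each of which changes it by at most $J$. The bounded differences inequality gives probability at most $2e^{-\epsilon^2m/J^2}$. A union bound proves the second claim.

For the first claim, let $\gamma$ be as in (3), and put $d=\lceil\gamma\rceil+1$ and $L=\lfloor\epsilon m/(4d)\rfloor$. Constants below depend only on $a$. If $L<2J$, then $m<8dJ^7$, and the claim follows from $a(m)\ge a(1)m^{-\gamma}$. Assume $L\ge2J$.

Cut $W_i$ into blocks of length $L$ and a shorter remainder. Call a block *bad* if its sum has absolute value at least $\epsilon L/2$. With fewer than $2d$ bad blocks, the total is less than $2dL+\epsilon m/2\le\epsilon m$ in absolute value. So the event of interest forces $d$ pairwise nonadjacent bad blocks.

Put $\theta=a(L)^{1/(1+\gamma)}$ and $k=\lceil\theta L\rceil$. By (3), $a(k)\le\theta$ and $1/L\le\theta/a(1)$. By (2), a block average has second moment at most
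$$2(J+k)/L+4a(k)\le CJ\theta.$$
By Chebyshev's inequality, a block is bad with probability at most $CJ^{13}\theta$.

Nonadjacent blocks depend on parts of $X$ that are at least $\lceil L/2\rceil$ apart. Applying the definition of $\alpha_X$ repeatedly, any $d$ given nonadjacent blocks are all bad with probability at most
$$(CJ^{13}\theta)^d+d\,a(\lceil L/2\rceil)\le CJ^Ca(\lceil L/2\rceil),$$
because $\theta^d\le a(L)$. Finally, $m/L\le8dJ^6$. So there are at most $(8dJ^6)^d$ choices of blocks, and (3) gives $a(\lceil L/2\rceil)\le(16dJ^6)^\gamma a(m)$. A union bound completes the proof. ∎

## Appendix IV: Proofs of Theorem 1 and the Upper Bounds in Theorem 3

In both schemes, $m\to\infty$, $J_N\to\infty$, and $J_N\le1+\log_2N\le m$ for large $N$. By Lemma 2, under any $P\in\mathcal P_1$ the first three windows a.s. fire for all large $N$. Hence $\mathcal T_1<\infty$ a.s.

Whenever $m\ge1$, we have $m\ge N/(12s_N)$. Lemmas 3 and 4 and inequality (3) then give, uniformly on $\mathcal P_0(a,b)$,
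$$\mathbb P(\phi_N=1)\le C(s_NJ_N)^C\,\frac{a(N)b(N)}N. \tag{13}$$
For $N\le n<2N$, we also have
$$\mathbb P(\mathcal T_0\ge n)\le\sum_{j\ge0}\mathbb P(\phi_{2^jN}=1),\qquad J_{2^jN}\le(1+j)J_N. \tag{14}$$

**Theorem 1 ii).** The series $\sum_j(1+j)^C2^{-j}$ converges. So (13), (14) and (3) give
$$\mathbb P(\mathcal T_0\ge n)\le C'J_N^C\,a(n)b(n)/n.$$
By (6), $J_N^C\le(1+\ln\omega_n)^C=o(\omega_n)$, which proves the bound. Since $J_N\le1+\log_2n$, the right side tends to zero even when $a=b=1$. Hence $\mathcal T_0<\infty$ a.s.

**Theorem 1 iii).** Say $X$ is i.i.d. Then $\alpha_X=0$ and $8\alpha_Y+\rho_Y\le3$. For large $N$, Lemmas 3 and 4 give
$$\mathbb P(\phi_N=1)\le12J_N^7e^{-N/(36J_N^{14})}\le e^{-N/(40J_N^{14})}.$$
There is an absolute $c>0$ with $2^j/(1+j)^{14}\ge c(1+j)$ for all $j\ge0$. So for large $n$ the series in (14) is at most $e^{-c'n/J_N^{14}}$, with $c'>0$ absolute. Since $J_N^{14}=o(\omega_n)$, the claim follows.

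**Theorem 3 i).** Here $s_NJ_N=O(\ln^3N)$. Sum (13) as in (14).

**Theorem 3 ii).** The pair is strongly mixing, hence ergodic, and it lies in $\mathcal P_1$ by Proposition 1. By Lemma 2 and stationarity, for large $N$ each window fails to fire with probability at most $1/e$. A miss requires $s_N-2$ failures, on segments more than $m$ apart. Hence
$$P(\phi_N=0)\le\binom{s_N}2\big(e^{-(s_N-2)}+s_N\alpha_Z(m)\big)\le C(\ln N)^CN^{-\gamma}.$$
Sum over the dyadic sample sizes. ∎

## Appendix V: Proofs of Theorem 2 and the Converse in Theorem 3

### A. Inserting Words into a Source

Take finitely or countably many increasing lengths $L_j$, words $x^{(j)}$ of length $L_j$, and weights $\kappa_j>0$ with $\sum_j\kappa_j\le1/4$. Take also an i.i.d. background process, which may be constant. Independently of the background and of each other, place marks $(j,u)$, $u\in\mathbb Z$, with probability $\kappa_j/L_j$. The mark $(j,u)$ *covers* the times $u+1,\dots,u+L_j$. Each time is a.s. covered by finitely many marks.

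At an uncovered time, let $X_t$ equal the background. Otherwise, choose the covering mark with the largest $j$, and then the largest $u$, and set $X_t=x^{(j)}_{t-u}$. The resulting process is stationary, and
$$\alpha_X(k)\le\sum_{j:\,L_j>k}\kappa_j. \tag{15}$$
To see this, delete all marks with $u<0$. The new values at times $t\ge k$ are independent of $(X_t)_{t\le0}$. They differ from the old ones only if a deleted mark covers a time $t\ge k$. The probability of that event is at most the right side of (15), and it bounds the covariance of a past indicator with a future indicator.

For $n\le L_j$ and $0\le o\le L_j-n$, let $E_{j,o}$ be the event that the mark $(j,-o)$ is present and no other mark of level at least $j$ covers a time in $\{1,\dots,n\}$. For fixed $j$, these events are disjoint. On $E_{j,o}$ we have $X_t=x^{(j)}_{t+o}$ for $1\le t\le n$. Moreover,
$$\mathbb P(E_{j,o})\ge\frac{\kappa_j}{L_j}\Big(1-\sum_{i\ge j}(L_i+n)\frac{\kappa_i}{L_i}\Big)\ge\frac{\kappa_j}{2L_j}. \tag{16}$$

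### B. Proof of Theorem 2

For words $x,y$ of length $3n$, put
$$\mathcal N_n(x,y)=\#\big\{(o,o')\in\{0,\dots,2n\}^2:\ \phi_n\big(x_{o+1}^{o+n},y_{o'+1}^{o'+n}\big)=1\big\}.$$
Draw $(x,y)$ from $P$, and count only the pairs $(o,o+k)$ with $0\le o,k\le n$. By stationarity, $\mathbb E\,\mathcal N_n\ge n\Gamma_n$. So some deterministic words satisfy $\mathcal N_n(x,y)\ge n\Gamma_n$.

**i)** Build $X$ and $Y$ independently, each with a constant background and one level. Use the words $x$ and $y$, with weights $a(3n)/4$ and $b(3n)/4$. By (15), the pair lies in $\mathcal P_0(a,b)$. By (16),
$$\mathbb P(\phi_n=1)\ge\mathcal N_n(x,y)\,\frac{a(3n)b(3n)}{576\,n^2}, \tag{17}$$
which proves i).

Inequality (17) holds for any pair of words. For alternating words and a rule as in Remark 2, all pairs of even offsets are counted, so $\mathcal N_n\ge n^2$. This proves that remark.

**ii)** Fatou's lemma gives $\Gamma_n\to\infty$. Choose $n_1<n_2<\cdots$ with $\Gamma_{n_j}\ge8^j$. At level $j$, use the words selected above for $n_j$, with weights $2^{-j-2}a(3n_j)$ and $2^{-j-2}b(3n_j)$. By (15), the pair lies in $\mathcal P_0(a,b)$. Deleting marks in both sources shows in the same way that the pair is strongly mixing. By (16),
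$$\mathbb P(\phi_{n_j}=1)\ge2^j\,\frac{a(3n_j)b(3n_j)}{576\,n_j}.$$
Now apply (3). ∎

### C. The Converse in Theorem 3

Apply the construction to the pair $Z$ itself. Let the background be uniform on $\{(\mathbf 0,\mathbf 0),(\mathbf 1,\mathbf 1)\}$, and let all words be zero. For $j\ge1$, put $L_j=2^j$ and $\kappa_j=(1-2^{-\gamma})2^{-j\gamma}/4$. The pair is dependent, and (15) gives $\alpha_Z(k)\le k^{-\gamma}$.

Choose $j$ with $2n\le L_j<4n$. Summing (16) over $o$ shows that $Z_1^n$ is identically zero with probability at least $\kappa_j/4\ge c(\gamma)n^{-\gamma}$, where $c(\gamma)>0$. The constant zero pair satisfies $\mathcal H_0$, so a consistent scheme outputs $0$ on this sample for all large $n$. ∎

## Appendix VI: Proofs of Propositions 1 and 2

**Proposition 1.** Suppose $X$ is strongly mixing and $\bar I=0$. Fix $r$, and let $A$ and $B$ be the quantized processes. Pinsker's formula [20] states that $h(A,B)=h(B)+H(A_1\mid A_{\le0},B)$, where the conditioning is on the whole path of $B$. Hence $H(A_1\mid A_{\le0},B)=H(A_1\mid A_{\le0})$. By stationarity, $A_{t+1}$ and $B$ are conditionally independent given $A_{\le t}$, for every $t$.

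For bounded $g$, it follows that $\mathbb E[g(B)\mid A_{\le t}]$ does not depend on $t$. As $t\to\infty$, it converges to $\mathbb E[g(B)\mid A]$. As $t\to-\infty$, it converges to $\mathbb Eg(B)$, because strong mixing makes the remote past trivial. So $A$ and $B$ are independent for every $r$, and therefore $X$ and $Y$ are independent. ∎

**Proposition 2.** In the compact space of stationary binary laws, the uniform laws on periodic orbits are dense, and the weakly mixing laws form a dense $G_\delta$ set [21].

Let $O_j$ be the set of laws $\mu$ with the following property: for some $n\ge j$, the $n$-block law of $\mu$ is at total variation distance less than $1/j$ from that of a periodic orbit of size $L$ with $L\delta_n<1/j$. This set is open and contains every periodic law. By Baire's theorem, some nonconstant weakly mixing $\mu$ lies in every $O_j$. Let $P$ be the law of $(X,X)$ with $X\sim\mu$.

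If $\nu$ is uniform on an orbit of size $L$, its diagonal coupling is at most $L\,\nu\otimes\nu$, and $\nu\otimes\nu\in\mathcal P_0(1,1)$. So for every large $j$ there is $n\ge j$ with $P(\phi_n=1)\le1/j+L\delta_n\le2/j$. ∎

## References

[1] M. E. Gonzalez, J. F. Silva, M. Videla, and M. E. Orchard, "Data-driven representations for testing independence: Modeling, analysis and connection with mutual information estimation," arXiv:2110.14122, 2021.

[2] A. Gretton and L. Györfi, "Consistent nonparametric tests of independence," *J. Mach. Learn. Res.*, vol. 11, 2010.

[3] G. U. Yule, "Why do we sometimes get nonsense-correlations between time-series?" *J. Roy. Statist. Soc.*, vol. 89, 1926.

[4] L. D. Haugh, "Checking the independence of two covariance-stationary time series: A univariate residual cross-correlation approach," *J. Amer. Statist. Assoc.*, vol. 71, 1976.

[5] K. Chwialkowski and A. Gretton, "A kernel independence test for random processes," in *Proc. ICML*, 2014.

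[6] D. Diz-Castro, M. Febrero-Bande, and W. González-Manteiga, "Kernel-based independence and mean independence tests for weakly dependent data," arXiv:2604.28104, 2026.

[7] K. D. Harris, "A shift test for independence in generic time series," arXiv:2012.06862, 2020.

[8] A. E. Yuan and W. Shou, "A rigorous and versatile statistical test for correlations between stationary time series," *PLoS Biol.*, vol. 22, 2024.

[9] D. Ryabko, "Independence clustering (without a matrix)," arXiv:1703.06700, 2017.

[10] S. Yao, "Independence is not always consistently testable," arXiv:2608.07860, 2026.

[11] S. Yao and Y. Zhou, "A spectral boundary for independence learnability," arXiv:2610.38999, 2026.

[12] E. Rio, *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[13] J. Stein, J. Ziv, and N. Merhav, "Universal delay estimation for discrete channels," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

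[14] H. Dehling and W. Philipp, "Almost sure invariance principles for weakly dependent vector-valued random variables," *Ann. Probab.*, vol. 10, 1982.

[15] R. Cleve, W. Slofstra, F. Unger, and S. Upadhyay, "Perfect parallel repetition theorem for quantum XOR proof systems," *Comput. Complexity*, vol. 17, 2008.

[16] T. Lee, A. Shraibman, and R. Špalek, "A direct product theorem for discrepancy," in *Proc. IEEE Conf. Computational Complexity*, 2008.

[17] R. M. Gray, *Entropy and Information Theory*, 2nd ed. Springer, 2011.

[18] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012.

[19] P. C. Shields, *The Ergodic Theory of Discrete Sample Paths*. AMS, 1996.

[20] E. Glasner, *Ergodic Theory via Joinings*. AMS, 2003.

[21] K. R. Parthasarathy, "On the category of ergodic measures," *Illinois J. Math.*, vol. 5, 1961; and "A note on mixing processes," *Sankhyā A*, vol. 24, 1962.

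[22] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
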